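\documentclass{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz,hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{pr}[tm]{Proposition}
\newtheorem{cor}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{assn}[tm]{Assumption}
\newtheorem{rk}[tm]{Remark}
\newtheorem{ex}[tm]{Example}

\newcommand{\vmax}{v_{\max}}
\newcommand{\di}{\,\mathrm d}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Fb}{\overline F}

\title{The fastest way for a line of cars through a traffic light}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A line of $N$ identical cars, with bounded acceleration and braking, is travelling at the speed limit towards a red light that will turn green at a random time. The cars must remain able to stop for as long as it is red. We prove that, whatever the first car does, it is best for every other car to brake at the last possible moment. If the required time gap between cars is at least a sharp threshold, typically a fraction of a second, all the delays are then explicit functions of the delay of the first car. For such gaps, and any bounded non-increasing density of the waiting time, we show that the first car has exactly one optimal trajectory, outside trivial cases. This holds for every non-decreasing cost of the delays that meets mild positivity, semicontinuity and integrability conditions, convex or not. The trajectory is characterised by a self-consistent family of one-dimensional minimisations, which is explicit up to two constants for the Uniform distribution. When the cost is the total delay, optimal driving can be stop-and-go: the first car accelerates at full throttle towards the red light up to $N-1$ times, and may come to rest $N$ times.
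\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classification:} 49K30, 49K45, 90B20.

\section{Introduction}

\subsection{The problem}

You are at the head of a line of $N$ cars on a single-lane road, all moving at the speed limit $\vmax$, when a red light comes into view at distance $d$. It will turn green after a random time $T$ and then stay green. Each car can gain speed at rate at most $\alpha$ and lose it at rate at most $\beta$. Nobody speeds or reverses. Each driver also keeps a proper distance: the positions satisfy
\begin{equation}\label{eq:newell}
x_j(t)\le x_{j-1}(t-\tau)-\ell,
\end{equation}
where $\ell$ is the spacing in a standing queue and $\tau\ge0$ is a time gap. Nobody gambles on the light either, so the motion planned for the red phase must stay behind the stop line however long the red lasts. The \emph{delay} of a car is the time it loses on the way to a distant destination.

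\begin{quote}
How should you and the drivers behind you approach the light, so that the expected cost of everybody's delays is as small as possible?
\end{quote}

The answer depends on what the delays cost. Here are three examples and a general case.
\begin{enumerate}
\item Only your own delay counts. This is the problem of Bal\'azs, Crane and Tallis \cite{BCT}.
\item The cost is the sum of the $N$ delays, the usual measure of the performance of a junction.
\item Some drivers have a train to catch. The cost then has jumps and is not convex.
\item The cost is an arbitrary non-decreasing function of the $N$ delays.
\end{enumerate}
We treat the general case, under the mild conditions of Assumption~\ref{ass}. As in \cite{BCT}, $T$ has a bounded non-increasing density $f$, as does the residual time of a stationary renewal process.

\subsection{The solution}

We describe the answer informally first.

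\emph{The cars behind you have nothing to optimise.} Once your trajectory is fixed, each of them should go as fast as \eqref{eq:newell} allows. This minimises every delay for every value of $T$ at once. Suppose further that
\begin{equation}\label{eq:taustar}
\tau\ge\tau_*:=\frac{\alpha\vmax}{2\beta(\alpha+\beta)}.
\end{equation}
Then, if your own delay is $z$, that of car $j$ is exactly $(z-\sigma_j)_+$. Here the \emph{slack} $\sigma_j$ is the total time by which the gaps ahead of car $j$ initially exceed their minimum. The threshold $\tau_*$ is sharp (Theorem~\ref{tm:follow}). It is about $0.3$ seconds for $\vmax=14\,\mathrm{m/s}$, $\alpha=2\,\mathrm{m/s^2}$ and $\beta=6\,\mathrm{m/s^2}$. We assume \eqref{eq:taustar} in the rest of this description, so the cost is a non-decreasing function $\Phi(z)$.

\emph{Your trajectory is found by minimising along braking curves.} The curves of full braking fill the plane of delay and speed, and every trajectory passes through them in the same order. On each curve we define a potential, see \eqref{eq:Pi}. The optimal trajectory crosses each curve where the potential is least, and it brakes at the full rate where that minimum jumps. The potential involves $\Phi$ and the values of $f$ along the trajectory itself. Our main result, Theorem~\ref{tm:main}, says that exactly one trajectory is consistent with its own potential in this way, and that it is the unique optimum. No convexity of $\Phi$ is needed. For Uniform $T$ the potential is known in advance, up to two constants.

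\emph{To minimise the total delay, you may have to accelerate repeatedly towards the red light.} Full throttle freezes the delay that you would suffer if the light changed now. You use it only when a further car is about to be delayed, hence at most $N-1$ times (Theorem~\ref{tm:total}). We call these phases \emph{surges}. If $T$ is Uniform on a long enough interval, $\beta\ge\alpha$, and $d$ is large enough, then between surges your speed is
\begin{equation}\label{eq:law}
v=\bigl(\vmax-\sqrt{\alpha\vmax m}\,\bigr)_+,
\end{equation}
where $m$ is the mean delay of the cars that would be delayed if the light turned green now (Theorem~\ref{tm:uniform} and Figure~\ref{fig}). Under these conditions a lone driver slows down at rate $\alpha$, the head of a dense, evenly spaced stream slows down at average rate $\alpha/3$, and for suitable gaps the first car stops $N$ times. A first driver who ignores the others can increase the expected total delay by a factor of order $N$ (Corollary~\ref{cr:examples}).

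\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=4cm,y=3cm]
\draw[->](0,0)--(2.9,0)node[right]{$t$};
\draw[->](0,0)--(0,1.15)node[above]{$v$};
\node[left]at(0,1){$1$};
\foreach\t in{1,2}\draw(\t,0.015)--(\t,-0.015)node[below]{$\t$};
\draw[thick,dashed,red](0,1)--(0.7,1)--(1.7,0);
\draw[very thick,blue](0,1)--(0.394,1)--(1.027,0.368)--(1.212,0.553)--(1.540,0.225)--(1.682,0.368)--(1.944,0.106)--(2.063,0.225)--(2.289,0)--(2.394,0.106)--(2.5,0)--(2.8,0);
\end{tikzpicture}
\caption{The optimal speed of the first of five cars (solid) and of a lone car (dashed), while the light is red. Here $\vmax=\alpha=1\le\beta$, $d=1.2$, $T$ is Uniform on $[0,q]$ with $q\ge3$, the slacks are $0,0.4,\dots,1.6$, and the cost is the total delay.}\label{fig}
\end{figure}

\subsection{What the model leaves out}

The cars are identical, start at the speed limit, and can change their acceleration instantly. All drivers see the light change and know the motion planned by the car ahead. We do not count fuel or discomfort, both of which would discourage surges.

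If $T$ has a finite upper bound $q$, our model differs slightly from that of \cite{BCT}, where the driver may rely on the light being green at time $q$. For a convex cost the two problems have the same solution whenever our optimal car is at rest at time $q$ (Remark~\ref{rk:q}). For unbounded $T$ there is no difference.

\subsection{Setting up the general case}

We choose units in which $\vmax=\alpha=1$, so that $\tau_*=1/(2\beta(1+\beta))$, and we put $x_1(0)=0$. Describe car $j$ by its \emph{lag}
\[
U_j(t)=t-x_j(t)-(j-1)(\ell+\tau).
\]
Its derivative $u_j=1-\dot x_j$ is $0$ at the speed limit and $1$ at rest. For $t\le0$ the lag is the constant $\sigma_j$, where $0=\sigma_1\le\dots\le\sigma_N$. Rule \eqref{eq:newell} becomes
\begin{equation}\label{eq:rule}
U_j(t)\ge U_{j-1}(t-\tau).
\end{equation}
A \emph{motion} is a function $U$ whose derivative $u$ is Lipschitz, with $0\le u\le1$ and $-1\le\dot u\le\beta$ almost everywhere. For a motion $U$ put
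\[
Z_U=U+\tfrac12u^2,\qquad\text{so that}\qquad\dot Z_U=u(1+\dot u)\ge0.
\]
This is the final lag of a car that switches to full throttle now and then stays at the speed limit. In particular $U(\infty)\ge Z_U(t)$ for all $t$. We write $z=Z_{U_1}$.

A \emph{strategy} has two parts. The first consists of red-phase motions $U_1,\dots,U_N$, defined for all time, which obey \eqref{eq:rule} and $x_1\le d$. The second gives, for each $T\ge0$, motions $U_j^T$ which obey \eqref{eq:rule} and agree with $U_j$ up to time $T$. The delays are $D_j(T)=U_j^T(\infty)-\sigma_j$, and we take them to be finite and measurable in $T$. We minimise $\Eb\,\Gamma(D_1(T),\dots,D_N(T))$, where $\Gamma$ is non-decreasing in each variable. The distribution function of $T$ is $F$, and $\Fb=1-F$.

\subsection{Related work}

The closest work is \cite{BCT}, which builds on a MathOverflow question of P\'alv\"olgyi and an answer of Carneiro. It considers one car with an arbitrary initial speed, interprets the problem as filling a tank with liquid, and solves the Uniform and Exponential cases. Its Euler--Lagrange curves and its critical braking speed reappear below. Other single-car problems with random signals have been treated numerically by Gaspard and Vladimirsky \cite{GV} and by Typaldos and Papageorgiou \cite{TP}.

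Lines of cars have been studied extensively when the signal times are known. Rule \eqref{eq:newell} comes from Newell's model \cite{Newell}. Zhou, Li and Ma \cite{ZLM} combine it with bounded acceleration, and the motion in our Lemma~\ref{lm:least} is essentially their forward shooting trajectory. Timmerman and Boon \cite{TB} and Joshi, Boon and Borst \cite{JBB} give closed-form optimal trajectories for scheduled crossing times. Chen et al.\ \cite{Chen} control a platoon through its leading vehicle. We know of no earlier exact solution for several cars at a light of random duration.

Several of our tools are classical. Integrating a cost along the curves of extreme control is in the spirit of Miele's method \cite{Miele}, and the balance that determines a phase of full braking resembles Myerson's ironing \cite{Myerson}. Lemma~\ref{lm:mono} is a single-crossing argument in the sense of Milgrom and Shannon \cite{MS}. We also use Fan's minimax theorem \cite{Fan}.

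\section{The cars behind}

We start with one car following a known motion $W$.

\begin{lm}\label{lm:least}
Let $W$ be a motion on $[t_0,\infty)$. Fix initial values $U(t_0)$ and $u(t_0)$, and suppose that some motion $B$ with these values satisfies $B\ge W$. Then there is a pointwise smallest such motion $\hat U$. For each $t>t_0$, at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $Z_{\hat U}(t)=Z_{\hat U}(t_0)$;
\item there is a time $e\ge t$ such that $\hat u$ has slope $\beta$ on $[t,e]$, $\hat U(e)=W(e)$ and $\hat u(e)=\dot W(e)$.
\end{enumerate}
Moreover, $\hat U(\infty)=\max\{Z_{\hat U}(t_0),W(\infty)\}$.
\end{lm}

\begin{proof}
Let $A$ be the motion with the given initial values that uses full throttle until it reaches the speed limit. Every competitor lies above $G=\max\{A,W\}$, and becomes concave when $\beta t^2/2$ is subtracted. Define $\hat U$ by letting $\hat U-\beta t^2/2$ be the least concave majorant of $G-\beta t^2/2$. Then $\hat U$ lies below every competitor. It has the correct initial values because $A\le\hat U\le B$.

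We check that $\hat U$ is a motion. At a contact time $t>t_0$, where $\hat U=G$, one of the $C^1$ functions $A$, $W$ touches $\hat U$ from below. By the concavity just used, $\hat U$ and $G$ are then differentiable at $t$, with the same derivative as that function. On each component of $\{\hat U>G\}$ the concave majorant is affine, so $\hat u$ has slope $\beta$. These components are bounded, since $B$ grows at most linearly. Hence $\hat U$ is $C^1$, $0\le\hat u\le1$, and $\hat u-\beta t$ is non-increasing. As $G+t^2/2$ is convex, $\hat u+t$ is non-decreasing on the contact set. It increases on the components too, so it is non-decreasing everywhere.

Contact with $A$ gives (i), and contact with $W$ gives (ii) with $e=t$. Otherwise let $e$ be the right endpoint of the component containing $t$. The function $\hat U-A$ is non-decreasing and positive at $t$, so the contact at $e$ is with $W$, and (ii) holds.

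In case (ii), $\hat U(t)\le Z_{\hat U}(e)=Z_W(e)\le W(\infty)$. Together with (i) this bounds $\hat U(\infty)$ above by the stated maximum. The lower bound is immediate.
\end{proof}

Given $U_1$, we define the \emph{last-moment strategy}. Put $\hat U_1=U_1$, and obtain $\hat U_j$ from the lemma with $t_0=0$ and $W=\hat U_{j-1}(\cdot-\tau)$. Here $B=W+\sigma_j-\sigma_{j-1}$ will do. When the light turns green, the first car uses full throttle, and we apply the lemma again to each car in turn, with $t_0=T$. By induction the new lag of car $j-1$ is at most its red-phase lag, so $B=\hat U_j$ will do. Writing $\hat Z_j=Z_{\hat U_j}$, the last part of the lemma gives
\begin{equation}\label{eq:max}
\sigma_j+D_j(T)=\max_{i\le j}\hat Z_i(T).
\end{equation}

\begin{tm}\label{tm:follow}
Fix the red-phase motion $U_1$ of the first car.
\begin{enumerate}[label=(\alph*)]
\item For every $\tau\ge0$, the last-moment strategy minimises $D_j(T)$ for all $j$ and all $T$ simultaneously.
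\item If $\tau\ge\tau_*$, its delays are $D_j(T)=(z(T)-\sigma_j)_+$.
\end{enumerate}
For every $\tau<\tau_*$ there are choices of $U_1$ and $\sigma_2$ for which the formula in (b) fails on an interval of values of $T$.
\end{tm}

\begin{proof}
Fix $j\ge2$ and $t>0$, and write $W=\hat U_{j-1}(\cdot-\tau)$ and $a=\hat u_j(t)$.

(a) Take any strategy with the given $U_1$, and put $Z_i=Z_{U_i}$. By induction and minimality, $U_i\ge\hat U_i$ for all $i$. We claim that
\begin{equation}\label{eq:claim}
\hat Z_j(t)\le\max\{Z_j(t),\hat Z_{j-1}(t)\}.
\end{equation}
In case (i) of the lemma, $\hat Z_j(t)=\sigma_j\le Z_j(t)$. Consider case (ii). For any motion $V$, the difference $\Delta=V-\hat U_j$ is concave on $[t,e]$, and
\[
Z_V(t)-\hat Z_j(t)\ge\Delta(t)+a\dot\Delta(t).
\]
If $a\le e-t$, take $V=U_j$. The right side is at least $\Delta(t+a)\ge0$. If $a>e-t$, take $V=W$. Then $\dot\Delta(t)\ge\dot\Delta(e)=0$, so the right side is at least $\Delta(t)+(e-t)\dot\Delta(t)\ge\Delta(e)=0$. Since $Z_W(t)\le\hat Z_{j-1}(t)$, this proves \eqref{eq:claim}.

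By induction, $\max_{i\le j}\hat Z_i(T)\le\max_{i\le j}Z_i(T)$. By \eqref{eq:rule}, the final lag of car $j$ under the other strategy is at least the latter maximum. Now use \eqref{eq:max}.

(b) By \eqref{eq:max} it is enough to prove $\hat Z_j(t)\le\max\{\sigma_j,\hat Z_{j-1}(t)\}$. Note that $\hat Z_{j-1}(t)=Z_W(t+\tau)$. The inequality is clear in case (i), and in case (ii) if $e\le t+\tau$. Suppose then that $e>t+\tau$. For a motion $U$, the stopping point
\[
R_U=t-U+\frac{(1-u)^2}{2\beta}
\]
is non-decreasing, and is constant under full braking. So $R_{\hat U_j}(t)=R_W(e)\ge R_W(t+\tau)$. Also $Z_U=t-R_U+g(u)$, where $g(u)=u^2/2+(1-u)^2/(2\beta)$. Therefore
\[
\hat Z_j(t)-Z_W(t+\tau)\le-\tau+g(a)-g(a'),\qquad a'=\dot W(t+\tau)\ge\hat u_j(t+\tau)\ge a.
\]
The function $g$ is convex, with minimum $1/(2(1+\beta))$. Hence $g(a)-g(a')\le g(0)-\min g=\tau_*$, as required.

For the last statement let $u_1(t)=\min\{\beta t,1\}$ and $\sigma_2=\tau_*$, and take $\tau+\tau_*<T\le2\tau_*$. Then $z(T)=\beta(1+\beta)T^2/2\le\tau_*$, so the formula gives $D_2(T)=0$. This requires the second car to stay at the speed limit until time $T$. But then, for large $t$,
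\[
U_2(t)\le\tau_*+t-T-\frac1{2\beta}<t-\tau-\frac1{2\beta}=U_1(t-\tau),
\]
contrary to \eqref{eq:rule}.
\end{proof}

\section{Action integral and braking curves}

From now on $\tau\ge\tau_*$. By Theorem~\ref{tm:follow} only the first car remains to be controlled, and its delay $z$ costs
\[
\Phi(z)=\Gamma\bigl((z-\sigma_1)_+,\dots,(z-\sigma_N)_+\bigr).
\]
The following conditions are in force for the rest of the paper.

\begin{assn}\label{ass}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The density $f$ is bounded and non-increasing. It is positive on $[0,q)$ and zero after $q$, where $0<q\le\infty$.
\item $\Phi$ is finite, non-decreasing and left-continuous, $\Phi(0)=0<\Phi(z)$ for $z>0$, and $\Eb\,\Phi(T+1)<\infty$.
\item $\frac1{2\beta}<d<q+\frac1{2\beta}$.
\end{enumerate}
\end{assn}

For the total delay, (A2) just says that $\Eb T<\infty$. Condition (A3) removes trivial cases. For smaller $d$ there is at most one legal trajectory, and for larger $d$ nobody need be delayed.

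A \emph{plan} is a Lipschitz function $u:[0,\infty)\to[0,1]$ with
\[
u(0)=0,\qquad-1\le\dot u\le\beta,\qquad X(u):=\int_0^\infty(1-u)\di t\le d.
\]
Every plan tends to $1$. The set $\Uc$ of plans is compact and metrisable under locally uniform convergence, by the Arzel\`a--Ascoli theorem and Fatou's lemma. The delay is $z(t)=\int_0^tu+u(t)^2/2$, and we let
\[
t_u(\zeta)=\max\{t:z(t)\le\zeta\},\qquad\zeta\ge0.
\]
This function is strictly increasing and right-continuous in $\zeta$, and upper semicontinuous in $(u,\zeta)$. Since $z=t-x_1+u^2/2$, and since the car needs distance $1/(2\beta)$ to stop,
\begin{equation}\label{eq:tbounds}
\zeta-\tfrac12\le t_u(\zeta)\le\zeta+d,\qquad t_u(0)\le d-\tfrac1{2\beta}<q.
\end{equation}
Let $\mathrm d\Phi$ be the measure that gives mass $\Phi(z)$ to $[0,z)$. The action to be minimised is
\begin{equation}\label{eq:S}
S(u)=\Eb\,\Phi(z(T))=\int_{[0,\infty)}\Fb(t_u(\zeta))\di\Phi(\zeta).
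\end{equation}
It is finite by (A2) and \eqref{eq:tbounds}.

We now change coordinates. Put
\[
b=\frac{1+\beta}{2\beta},\qquad s=z-bu^2,\qquad\text{so that}\qquad\dot z=u(1+\dot u),\quad\dot s=u\Bigl(1-\frac{\dot u}\beta\Bigr).
\]
The acceleration limit says that $z$ does not decrease, and the braking limit says that $s$ does not decrease. The \emph{braking curves} are the curves $z=s+bu^2$ with $s$ fixed.

Along any plan $s(t)$ runs from $0$ to $\infty$. All but countably many values $s$ are taken at a single time, and we write $w(s)$ for the value of $u$ at that time. We call $w$ the \emph{profile} of the plan, and put $\xi(s)=s+bw(s)^2$. The profile does not record time spent at the speed limit, so we also define the measure $\Theta(E)=|\{t:u(t)=0,\ z(t)\in E\}|$.

Almost everywhere on $\{u>0\}$ we have $1=\dot s/u+\dot u/\beta$, and almost everywhere on $\{u=0\}$ we have $\dot s=\dot u=0$. So $w>0$ almost everywhere, and a change of variables gives
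\begin{align}
t&=|\{t'\le t:u(t')=0\}|+\int_0^{s(t)}\frac{\di s}{w(s)}+\frac{u(t)}\beta,\label{eq:time}\\
X(u)&=\Theta[0,\infty)+\int_0^\infty\Bigl(\frac1{w(s)}-1\Bigr)\di s+\frac1{2\beta}.\label{eq:dist}
\end{align}

\begin{lm}\label{lm:build}
Let $\theta\ge0$, and let $w:(0,\infty)\to(0,1]$ be locally bounded away from zero. Suppose that $\xi(s)=s+bw(s)^2$ is non-decreasing and that $\theta+\int_0^\infty(1/w-1)\di s+1/(2\beta)\le d$. Then exactly one plan has $\Theta=\theta\delta_0$ and has profile $w$ almost everywhere.
\end{lm}

\begin{proof}
Complete the graph of $\xi$ by vertical segments to a continuous curve in the $(s,z)$-plane that starts at the origin. Parametrise it by $s+z$, so that both coordinates are Lipschitz and non-decreasing. Away from the origin, $u=\sqrt{(z-s)/b}$ lies in $(0,1]$ and is locally Lipschitz. Assign to each point the time $t=\theta+\int_0^s1/w+u/\beta$. Then
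\[
\mathrm dt=\frac{\mathrm dz+\beta\di s}{(1+\beta)u},
\]
so $t$ is an increasing, locally bi-Lipschitz parameter, which runs through $(\theta,\infty)$. This equation and $\mathrm dz-\mathrm ds=2bu\di u$ give $\dot z=u(1+\dot u)$ and $\dot s=u(1-\dot u/\beta)$. Both are non-negative, so $-1\le\dot u\le\beta$. Put $u=0$ on $[0,\theta]$. By \eqref{eq:dist} this is a plan.

Any plan with this profile traces the same completed graph, and \eqref{eq:time} fixes the time at which it visits each point other than the origin.
\end{proof}

\section{Finding the optimal trajectory}

\subsection{The potential}

Let $\mu$ be a finite measure on $[0,\infty)$ such that
\begin{equation}\label{eq:mu}
\mu[0,z)>0\qquad\text{for all }z>0.
\end{equation}
For a constant $C\ge0$ put $K(z)=C+\mu[0,z)$. The \emph{potential} on the braking curve $s>0$ is
\begin{equation}\label{eq:Pi}
\Pi_s(u)=\frac{K(s+bu^2)}u+\frac1\beta\int_u^1\frac{K(s+br^2)}{r^2}\di r,\qquad0<u\le1.
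\end{equation}

\begin{df}
A plan is \emph{balanced} for $\mu$ if, for some $C\ge0$,
\begin{enumerate}[label=(B\arabic*)]
\item it covers the whole distance: $X(u)=d$;
\item it spends time at the speed limit only at the start, and only if $C=0$: $\Theta=\theta\delta_0$ with $C\theta=0$;
\item $w(s)$ minimises $\Pi_s$ for almost every $s>0$.
\end{enumerate}
A \emph{weight} of a plan $u$ is a measure $\mu=\phi\di\Phi$ with $f(t_u(\zeta)+)\le\phi(\zeta)\le f(t_u(\zeta)-)$, where $f(0-)$ means $f(0+)$.
\end{df}

If $\Phi$ or $f$ is continuous, a plan has only one weight, namely $f(t_u)\di\Phi$. Every weight satisfies \eqref{eq:mu}, by (A2), \eqref{eq:tbounds} and the right-continuity of $t_u$. Weights are finite, because $f$ is bounded and
\begin{equation}\label{eq:dom}
f(t-)\le2\Fb(\zeta-1)\quad\text{for }\zeta\ge1,\ t\ge\zeta-\tfrac12,\qquad\int\Fb(\zeta-1)\di\Phi(\zeta)=\Eb\,\Phi(T+1)<\infty.
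\end{equation}

\begin{tm}\label{tm:main}
Under Assumption~\ref{ass}, for every $\beta>0$, the action $S$ has exactly one minimiser in $\Uc$. It is the only plan that is balanced for one of its own weights. If $\tau\ge\tau_*$, the first car follows this plan in every optimal strategy for the $N$ cars, and the last-moment strategy based on it is optimal.
\end{tm}

We prove this in the next two subsections. First we solve the problem in which $\Fb$ is replaced by a linear function. Then we use the convexity of $\Fb$ to return to \eqref{eq:S}.

\subsection{The linear problem}

Let $u^0(t)=\min\{\beta t,1\}$ be the plan that stops at once. It has profile $1$ and $\Theta=0$. For $\mu$ as above, we maximise
\[
M(u)=\int(t_u-t_{u^0})\di\mu.
\]
After a multiple of the distance is subtracted, this functional splits into separate contributions from the braking curves.

\begin{lm}\label{lm:identity}
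Let $C\ge0$ and $\Lambda=C+\mu[0,\infty)$. For every plan,
\begin{equation}\label{eq:identity}
\Lambda\Bigl(X(u)-\frac1{2\beta}\Bigr)-M(u)=\int K\di\Theta+\frac\beta{1+\beta}\int_0^\infty\bigl[\Pi_s(w(s))-\Pi_s(1)\bigr]\di s.
\end{equation}
\end{lm}

\begin{proof}
Write $r_s(\zeta)=\sqrt{(\zeta-s)/b}$. Fix $\zeta$ and let $s^*=s(t_u(\zeta))$. Then $\xi(s)\le\zeta$ for $s<s^*$, and $\xi(s)>\zeta$ for $s>s^*$. Also
\[
\frac{u(t_u(\zeta))}\beta=\frac{r_{s^*}(\zeta)}\beta=\int_{s^*}^\zeta\frac{\di s}{(1+\beta)r_s(\zeta)}.
\]
So \eqref{eq:time} reads
\[
t_u(\zeta)=\Theta[0,\zeta]+\int_0^\zeta\Bigl[\frac{\mathbf 1(\xi(s)\le\zeta)}{w(s)}+\frac{\mathbf 1(\xi(s)>\zeta)}{(1+\beta)r_s(\zeta)}\Bigr]\di s.
\]
Subtracting the same formula for $u^0$, we obtain
\[
t_u(\zeta)-t_{u^0}(\zeta)=\Theta[0,\zeta]+\int_0^\infty\Bigl[\mathbf 1(\zeta\ge s+b)\Bigl(\frac1w-1\Bigr)+\mathbf 1(\xi\le\zeta<s+b)\Bigl(\frac1w-\frac1{(1+\beta)r_s(\zeta)}\Bigr)\Bigr]\di s.
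\]
All terms are non-negative, and the left side is bounded. Integrate against $\mu$ by Tonelli's theorem, and subtract the result from $\Lambda(X(u)-1/(2\beta))$, using \eqref{eq:dist} and $K(z)=\Lambda-\mu[z,\infty)$. We get $\int K\di\Theta$, plus the integral over $s$ of
\[
\frac{K(\xi)}w-K(s+b)+\frac1{1+\beta}\int_{[\xi,s+b)}\frac{\mu(\mathrm d\zeta)}{r_s(\zeta)}.
\]
By parts, the last integral equals $K(s+b)-K(\xi)/w+\int_w^1K(s+br^2)r^{-2}\di r$. Substituting this gives \eqref{eq:identity}.
\end{proof}

We would like to minimise each $\Pi_s$ separately. By Lemma~\ref{lm:build}, the results fit together provided that the corresponding delays increase with $s$. They always do.

\begin{lm}\label{lm:mono}
Each $\Pi_s$ attains its minimum, and every minimiser $w$ satisfies
\begin{equation}\label{eq:wbound}
\frac1w-1\le\frac{\mu[s,s+b)}{K(s)}.
\end{equation}
If $0<s_1<s_2$ and $w_i$ minimises $\Pi_{s_i}$, then $s_1+bw_1^2\le s_2+bw_2^2$. In particular, the minimiser is unique for all but countably many $s$.
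\end{lm}

\begin{proof}
The function $K$ is non-decreasing and left-continuous, so $\Pi_s$ is lower semicontinuous. We have $\Pi_s(u)\ge K(s)/u$ with $K(s)>0$, and $\Pi_s(1)=K(s+b)$. This gives a minimiser and \eqref{eq:wbound}.

Put $z_i=s_i+bw_i^2$, and suppose that $z_2<z_1$. Then $s_1<s_2<z_2<z_1\le s_1+b$, so both delays occur on both curves. For $s\in[s_1,s_2]$, the substitution $\zeta=s+br^2$ in \eqref{eq:Pi} gives
\begin{multline*}
r_s(z_1)\bigl[\Pi_s(r_s(z_2))-\Pi_s(r_s(z_1))\bigr]\\
=K(z_2)\sqrt{\frac{z_1-s}{z_2-s}}+\frac1{2\beta}\int_{z_2}^{z_1}\frac{K(\zeta)}{\zeta-s}\sqrt{\frac{z_1-s}{\zeta-s}}\di\zeta-K(z_1).
\end{multline*}
The right side is strictly increasing in $s$. It is non-negative at $s_1$ because $w_1$ is a minimiser, and non-positive at $s_2$ because $w_2$ is. This is a contradiction.

Each curve with two minimisers therefore determines an open interval of delays, and these intervals are disjoint.
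\end{proof}

\begin{pr}\label{pr:linear}
For each finite measure $\mu$ satisfying \eqref{eq:mu}, exactly one plan is balanced for $\mu$, and it is the unique maximiser of $M$ on $\Uc$.
\end{pr}

\begin{proof}
Let $w_C(s)$ be the smallest minimiser of $\Pi_s$ for the constant $C$, and put
\[
\chi(C)=\frac1{2\beta}+\int_0^\infty\Bigl(\frac1{w_C(s)}-1\Bigr)\di s.
\]
The coefficient of $C$ in $\Pi_s(u)$ is $2b/u-1/\beta$. This strictly decreases in $u$, so $w_C(s)$ is non-decreasing in $C$.

Let $C_k\to C\ge0$. By \eqref{eq:wbound}, the points $w_{C_k}(s)$ stay in a compact subset of $(0,1]$, on which the potentials converge uniformly. Their limit points are therefore minimisers for $C$, and so $w_{C_k}\to w_C$ almost everywhere. By \eqref{eq:wbound} and dominated convergence, $\chi$ is continuous on $(0,\infty)$, and $\chi(C)\le1/(2\beta)+b\mu[0,\infty)/C$. By monotone convergence, $\chi(C)\to\chi(0)\le\infty$ as $C\downarrow0$.

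If $\chi(0)\le d$, take $C=0$ and $\theta=d-\chi(0)$. Otherwise choose $C>0$ with $\chi(C)=d$, and take $\theta=0$. Lemmas~\ref{lm:mono} and~\ref{lm:build} now give a balanced plan.

Let $u$ be any balanced plan and $\tilde u$ any plan. For $u$ we have $\int K\di\Theta=C\theta=0$ and $X(u)=d$. So \eqref{eq:identity} gives
\[
M(u)-M(\tilde u)=\Lambda\bigl(d-X(\tilde u)\bigr)+\int K\di\tilde\Theta+\frac\beta{1+\beta}\int_0^\infty\bigl[\Pi_s(\tilde w(s))-\Pi_s(w(s))\bigr]\di s.
\]
All three terms are non-negative. If they all vanish, then $X(\tilde u)=d$, the measure $\tilde\Theta$ is concentrated at $0$, and $\tilde w=w$ almost everywhere. By \eqref{eq:dist}, $\tilde\Theta=\Theta$, and Lemma~\ref{lm:build} gives $\tilde u=u$.
\end{proof}

\subsection{Existence and uniqueness of the optimum}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Suppose that $u$ is balanced for one of its weights $\mu=\phi\di\Phi$. As $f$ is non-increasing, $\Fb$ is convex on $[0,\infty)$, and $-\phi(\zeta)$ is a subgradient of it at $t_u(\zeta)$. For any other plan $\tilde u$, \eqref{eq:S} and Proposition~\ref{pr:linear} give
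\[
S(\tilde u)-S(u)\ge\int(t_u-t_{\tilde u})\di\mu=M(u)-M(\tilde u)>0.
\]
So $u$ is the unique minimiser. It remains to find such a plan.

For a probability measure $\pi$ on $\Uc$ put
\[
t_\pi=\int t_u\,\pi(\mathrm du),\qquad\bar S(\pi)=\int\Fb(t_\pi)\di\Phi.
\]
For each $\zeta$, $t_\pi(\zeta)$ is weakly upper semicontinuous in $\pi$. By Fatou's lemma $\bar S$ is lower semicontinuous, so it has a minimiser $\pi^*$. The function $t^*=t_{\pi^*}$ is strictly increasing and right-continuous, and it satisfies \eqref{eq:tbounds}.

Let $\mathcal P$ be the set of functions $\phi$ with $f(t^*(\zeta)+)\le\phi(\zeta)\le f(t^*(\zeta)-)$ for all $\zeta$. The two bounds differ for only countably many $\zeta$. Thus $\mathcal P$ is convex, compact and metrisable under pointwise convergence. Put
\[
J(\phi,\pi)=\int\phi\,(t^*-t_\pi)\di\Phi.
\]
This is affine in each variable, and it is continuous in $\phi$ by \eqref{eq:tbounds} and \eqref{eq:dom}. By the same bounds, the right derivative of $\bar S((1-\varepsilon)\pi^*+\varepsilon\pi)$ at $\varepsilon=0$ is $\max_\phi J(\phi,\pi)$. Hence this maximum is non-negative for every $\pi$.

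Fan's theorem \cite{Fan} gives $\max_\phi\inf_\pi J=\inf_\pi\max_\phi J$ whenever $\phi$ ranges over a compact convex subset of a Hausdorff topological vector space, $\pi$ ranges over a convex set, and $J$ is affine in each variable and continuous in $\phi$. So a single $\phi$ satisfies $J(\phi,\pi)\ge0$ for all $\pi$.

The measure $\mu=\phi\di\Phi$ is finite and satisfies \eqref{eq:mu}, for the same reasons as a weight does. Taking $\pi$ to be a point mass, we find that $\int M\di\pi^*\ge M(u)$ for every plan $u$. By Proposition~\ref{pr:linear}, $\pi^*$ is the point mass at the plan $u^*$ that is balanced for $\mu$. Then $t^*=t_{u^*}$, so $\mu$ is a weight of $u^*$.

The statement about $N$ cars follows from Theorem~\ref{tm:follow}.
\end{proof}

\begin{rk}\label{rk:q}
Suppose that $q<\infty$, that $\Phi$ is convex, and that $u^*(q)=1$. Then $u^*$ stays optimal when $x_1\le d$ is imposed only up to time $q$, as in \cite{BCT}. Indeed, $S$ is convex in $u$. If $\tilde u$ were better in that problem, we could follow $(1-\varepsilon-c\varepsilon^2)u^*+\varepsilon\tilde u+c\varepsilon^2u^0$ until time $q$ and then brake fully. The speed at time $q$ is at most $\varepsilon$, so this is a plan if $c=1/(2\beta d-1)$. For small $\varepsilon$ it would cost less than $u^*$.
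\end{rk}

\subsection{Elements of the trajectory that minimises total delay}

Let $\Phi(z)=\sum_j(z-\sigma_j)_+$, and let $n(z)=\#\{j:\sigma_j<z\}$ be the number of delayed cars. Let $u$ be the optimal plan, with its function $K$. The plan opens with a phase in which $s=0$, possibly of length zero. This consists of driving at the speed limit, followed by full braking. Let $t_a$ be the end of this phase. If $q$ lies in an interval of full braking, let $t_b$ be the time at which that braking starts. Otherwise let $t_b=q$.

\begin{tm}\label{tm:total}
Let the cost be the total delay.
\begin{enumerate}[label=(\alph*)]
\item The first car gains speed only while $z$ equals one of the positive slacks, and it then uses full throttle. So it makes at most $N-1$ surges.
\item Suppose also that $\beta\ge1$ and that $\ln f$ is Lipschitz on $[0,q)$ with constant $\beta-1$. Then
\begin{equation}\label{eq:general}
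u(t)^2=\min\Bigl\{1,\frac{K(z(t))}{n(z(t))f(t)}\Bigr\}
\end{equation}
whenever $t_a<t<t_b$ and $z(t)$ is not a slack. In this range of times, a moving car that is not surging follows a curve $u=(F+\mathrm{const})/f$. Every slack reached in motion starts a surge. If such a surge ends before $t_b$, then $nfu^2$ has the same value just before and just after it.
\end{enumerate}
\end{tm}

\begin{proof}
Here $K$ is Lipschitz with $K'=n\phi$ almost everywhere, and $\phi$ is non-increasing. So $K$ is concave on each component $I$ of $(0,\infty)\setminus\{\sigma_1,\dots,\sigma_N\}$. Differentiating \eqref{eq:Pi} from either side gives
\begin{equation}\label{eq:dPi}
\Pi_s'(u)=2b\Bigl(K'(z)-\frac{K(z)}{u^2}\Bigr),\qquad z=s+bu^2.
\end{equation}

The times at which $s(t)$ takes a given positive value form a single point or an interval of full braking. Call these points, and the endpoints of these intervals, \emph{regular}. Each regular time is a limit of times at which the minimisation in (B3) holds. By \eqref{eq:wbound} and the joint continuity of $\Pi$, the value $u(t)$ minimises $\Pi_{s(t)}$ at every regular time. Hence, at such times,
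\begin{equation}\label{eq:foc}
K'(z-)u^2\le K(z),\qquad\text{and}\qquad K(z)\le K'(z+)u^2\quad\text{if }u<1.
\end{equation}

(a) Take regular times $t_1<t_2$, with values $(z_1,u_1)$ and $(z_2,u_2)$, where $z_1,z_2\in I$. If $u_2<1$, then
\[
K'(z_1-)u_1^2\le K(z_1)\le K(z_2)\le K'(z_2+)u_2^2.
\]
Here $0<K'(z_2+)\le K'(z_1-)$, so $u_1\le u_2$. This also holds if $u_2=1$. The other times with $z>0$ form intervals of full braking. So $u$ is non-decreasing while $z\in I$. While $z$ stays at a positive slack we have $u(1+\dot u)=0$, and (B2) gives $\dot u=-1$.

(b) By (a), $z$ is strictly increasing while it lies in $I$. So $K'(z(t))=nf(t)$ there when $t<q$, and \eqref{eq:foc} gives \eqref{eq:general} at regular times.

Now let $[t_1,t_2]\subset[0,q)$ be a maximal interval of full braking with $s>0$, and put $\psi=nfu^2-K(z)$. On this interval $\psi$ jumps upwards at the slacks, and between them
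\[
\dot\psi=nfu\bigl(\beta-1+u\dot f/f\bigr)\ge0.
\]
By \eqref{eq:foc}, $\psi(t_1+)\ge0\ge\psi(t_2-)$. So $\psi=0$ on $(t_1,t_2)$, which proves \eqref{eq:general}.

Where $u<1$ and $z\in I$, differentiating $nfu^2=K(z)$ gives $\frac{\mathrm d}{\mathrm dt}(fu)=f$. Finally, if a slack $\sigma$ is reached with $u<1$, then \eqref{eq:general} shows that $nfu^2=K(\sigma)$ just before it, and also just after it if it is left before $t_b$. Since $n$ has increased, $fu^2$ must have fallen, and this takes a positive time.
\end{proof}

The curves $u=(F+\mathrm{const})/f$ are the Euler--Lagrange curves of \cite{BCT}. Thus, under the hypothesis of (b), the first car moves from one single-car curve to another each time a further car joins those being delayed.

\section{The Uniform case}

Let $T$ be Uniform on $[0,q]$. Then $\phi=1/q$ below $z(q)$ and $\phi=0$ above it. Multiplying $K$ by $q$ does not move the minimisers of the potential. So for every cost we may take
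\begin{equation}\label{eq:Kuni}
K(z)=C+\min\{\Phi(z),H\},\qquad\Phi(z(q))\le H\le\Phi(z(q)+).
\end{equation}
The optimum therefore belongs to an explicit family with two parameters $C$ and $H$. For the total delay we can write it in closed form. Let $m(z)=\Phi(z)/n(z)$ be the mean delay of the delayed cars.

\begin{tm}\label{tm:uniform}
Let $T$ be Uniform on $[0,q]$, let $\beta\ge1$, and let the cost be the total delay. Suppose that $q>d$ and that $m(z)\ge1$ for all $z\ge q-d$. This holds, for example, if $q\ge d+\sigma_N+1$. Put
\[
u_C(z)^2=\min\Bigl\{1,\ \frac zb,\ \frac{C+\Phi(z)}{n(z)}\Bigr\},\qquad d_C=\int_0^\infty\Bigl(\frac1{u_C(z)}-1\Bigr)\di z-\frac12.
\]
The first car stays at the speed limit for a time $\theta$. After that, $u=u_C(z)$ whenever $z$ is not a slack, and the car uses full throttle at the downward jumps of $u_C$.
\begin{itemize}
\item If $d\ge d_0$, we may take $C=0$ and $\theta=d-d_0$. The law is then $u^2=\min\{1,m(z)\}$, which is \eqref{eq:law}.
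\item If $d<d_0$, then $\theta=0$ and $C$ solves $d_C=d$.
\end{itemize}
In both cases the car is at rest at time $q$.
\end{tm}

\begin{proof}
Put $y=\min\{1,(C+\Phi)/n\}$. Since $z(q)\ge q-d$, we have $y=1$ from $z(q)$ onwards. By \eqref{eq:dPi} and \eqref{eq:Kuni}, $\Pi_s'(u)$ has the sign of $u^2-y(z)$ for $u<1$, apart from finitely many points. Along a braking curve, $u^2$ grows with slope $1/b\ge1$ in $z$. The function $y$ has slope at most $1$ and jumps only downwards. So $u^2-y(z)$ is non-decreasing along the curve, and the minimisers of $\Pi_s$ form an interval.

It follows that $u(t)$ is a minimiser at all times with $s>0$, and not only at the regular ones. At these times \eqref{eq:foc} gives $u^2=y(z)$ away from the slacks, and $u^2<z/b$. While $s=0$ we have $u^2=z/b$. For $0<z<\xi(0+)$ and small $s>0$, the point of curve $s$ with delay $z$ comes before a minimiser, so $(z-s)/b\le y(z)$. Letting $s\downarrow0$ gives $z/b\le y(z)$. Thus $u=u_C(z)$ in both phases.

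Multiplying $1=\dot z/u-\dot u$ by $1-u$ and integrating gives $d=\theta+d_C$. Recall that $C\theta=0$, and note that $u_C\ge u_0$. If $d\ge d_0$ and $C>0$, then $d_C=d_0=d$, so $u_C=u_0$. If $d<d_0$, then $C>0$ and $\theta=0$. Finally, for $z\ge q-d$ we have $z\ge m(z)\ge1\ge b$, so $u_C(z)=1$.
\end{proof}

\begin{cor}\label{cr:examples}
Let $T$ be Uniform on $[0,q]$, let $\beta\ge1$, and let the cost be the total delay.
\begin{enumerate}[label=(\alph*)]
\item Let $\sigma_j=\frac12+\sum_{i<j}\frac1i$ for $j\ge2$, and let $d\ge d_0$ and $q\ge d+\sigma_N+1$. Then the optimal plan comes to rest exactly $N$ times.
\item Let $\sigma_j=(j-1)\varepsilon$ with $N\varepsilon\ge2$, and let $d\ge3/2$ and $q\ge d+2$. As $\varepsilon\to0$, the optimal plan converges uniformly to the one that stays at the speed limit and then slows to a halt at the light at the constant rate $1/3$.
\item Suppose that the first driver minimises only their own expected delay, and the others brake at the last moment. The expected total delay is then at most $N$ times the optimum. For some $d$, $q$ and slacks it is at least $(N-1)/100$ times the optimum.
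\end{enumerate}
\end{cor}

\begin{proof}
(a) By induction, $\Phi(\sigma_{k+1})=k+\frac12$ for $1\le k<N$. So at $\sigma_{k+1}$ the mean delay falls from $(k+\frac12)/k>1$ to $(k+\frac12)/(k+1)<1$. The car is at rest before each of these slacks and in motion after it. It then stops once more.

(b) We have $m(z)=z-(n(z)-1)\varepsilon/2$. Hence $\min\{1,z/2\}\le u_0(z)^2\le\min\{1,(z+\varepsilon)/2\}$. It follows that $d_0\le3/2$ and $d_0\to3/2$. Also $t-\theta=\int_0^z\mathrm d\zeta/u_0(\zeta)-u$. For $z\le2$ this converges uniformly to $3\sqrt{z/2}$, while $u\to\sqrt{z/2}$. For $z>2$ the car is at rest.

(c) The upper bound follows from $z\le\Phi(z)\le Nz$. For the lower bound take $d=3/2$, $q=5/2$ and $\sigma_2=\dots=\sigma_N=5/4$. By Theorem~\ref{tm:uniform} with one car, the selfish driver stands at the light from time $2$, and $z(t)=t-1$ afterwards. Each follower then has expected delay $1/80$. The first car could instead slow at rate $1$ to speed $1/2$, hold that speed until time $q$, and stop at rate $1$. This plan has $z(q)=5/4$. It delays no follower, so it costs at most $5/4$.
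\end{proof}

We close this section with a cost that is far from convex.

\begin{ex}
Let $\Phi(z)=\#\{i:\zeta_i<z\}$ count missed trains, where $0=\zeta_0<\dots<\zeta_k$ are more than $b$ apart. Let $q>d+\zeta_k$, so that $K=C+\Phi$. The potential decreases wherever $K$ is constant, and each braking curve meets at most one jump of $K$. If it meets $\zeta_i$ at the value $u<1$, the only candidates for the minimum are $u$ and $1$. The first is better exactly when
\[
\frac{C+i}u+\frac{C+i+1}\beta\Bigl(\frac1u-1\Bigr)<C+i+1,\qquad\text{that is,}\qquad1-u<v_i:=\frac\beta{(1+\beta)(C+i+1)}.
\]
So the driver brakes fully and stops short of the light. For each later train $i$, the driver makes a run at the light, with full throttle up to speed $v_i$ and then full braking. For large $d$ we have $C=0$, and the top speeds of the runs are proportional to $\frac12,\frac13,\frac14,\dots$
\end{ex}

\section{The Exponential case}

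Let $f(t)=\lambda e^{-\lambda t}$, and let the cost be the total delay. Here $t_b=\infty$.

If $\lambda\le\beta-1$, Theorem~\ref{tm:total}(b) describes the whole plan after its opening phase. Between surges the car obeys $\dot u=1+\lambda u$ or is at rest. Suppose that it reaches a slack with $u=u_-<1$, and that the number of delayed cars rises there from $n_-$ to $n_+$. A surge to $u_+$ lasts for time $u_--u_+$, so it ends at the unique $u_+>0$ with
\[
n_+u_+^2e^{\lambda u_+}=n_-u_-^2e^{\lambda u_-}.
\]

If $\lambda>\beta-1$, full braking can also occur later. For a lone car, \cite[Theorem~6.1]{BCT} identifies the critical speed at which it begins. The same equation governs a line of cars, as long as no further car joins during the braking.

\begin{pr}
Suppose that the optimal plan has a maximal interval of full braking with $s>0$, which begins at speed $v_c$ and ends at rest. Suppose that $z$ equals no slack on this closed interval. Then $y=\lambda v_c/\beta$ satisfies
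\[
(1+\beta+\lambda)(y-1+e^{-y})=\beta y^2,
\]
whatever the number of delayed cars.
\end{pr}

\begin{proof}
Put $u_c=1-v_c$ and $k(u)=K(s+bu^2)$. Scale $K$ so that along the interval $K'$ equals $E(u)=e^{-\lambda(u-u_c)/\beta}$. Then $k'=2buE$, and $k(u_c)=u_c^2$ by \eqref{eq:foc}. Both $u_c$ and $1$ minimise $\Pi_s$, so \eqref{eq:dPi} gives $\int_{u_c}^1(E-k/u^2)\di u=0$. Integrating the second term by parts turns this into
\[
\int_{u_c}^1\bigl((1+\beta)u-1\bigr)E(u)\di u=\beta u_c(1-u_c).
\]
After multiplication by $\lambda^2/\beta^2$, the left side is $\lambda(1-e^{-y})-(1+\beta)(y-1+e^{-y})$ and the right side is $\lambda y-\beta y^2$.
\end{proof}

\section{Discussion}

Two facts make the problem solvable. A short time gap is enough for the followers to pass on the delay of the first car without adding to it. And once the action is linearised, it splits along the braking curves, whose separate minimisers always fit together into a legal trajectory. The monotonicity of $f$ enters the proof of Theorem~\ref{tm:main} through the convexity of $\Fb$, which is why no convexity of the cost is needed.

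Stop-and-go driving is usually regarded as a failure of traffic. Corollary~\ref{cr:examples} shows that at a light of unknown timing it can be the only way to minimise total delay.

Several questions remain. For a general pair $f$, $\Phi$ our characterisation is an equation for the trajectory, not a closed formula. For $\tau<\tau_*$ we know how the followers should drive, but we have not found the best trajectory of the first car. We have also not treated a first car that starts below the speed limit, or a line that mixes cars and lorries.

\end{document}
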